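# Coherence of extreme $L^1$-multivariate expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectiles are valued for being both elicitable and coherent. Their $L^1$-multivariate extension is elicitable by construction, and we determine how much coherence it retains at extreme levels. The losses are nonnegative and multivariate regularly varying, possibly given a functional covariate, with equivalent tails of index $\gamma\in(0,1)$ and arbitrary dependence. We prove that a positive, continuous and homogeneous function of the expectile vector is asymptotically subadditive if and only if it is a multiple of the sum of the components and $\gamma\le 1/2$. At $\gamma=1/2$, this sum is asymptotically equivalent to the expectile of the aggregate loss, whatever the dependence. We give sharp bounds for the sum, for each component, and for the failure of subadditivity when $\gamma>1/2$. The same threshold holds for the norm of the expectile built on any strictly monotone norm, except for the weighted Euclidean norms, whose expectiles ignore dependence.

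## 1. Introduction

A risk measure used to set capital should reward diversification, and its forecasts should be comparable through a score. The first requirement is the subadditivity axiom of coherence [2], and the second is elicitability. In one dimension, the expectiles of [15] at levels $\alpha\ge1/2$ are the only law invariant coherent risk measures that are elicitable [5, 18].

For a portfolio with $d$ lines of business, Maume-Deschamps, Rullière and Said [12] introduced vector-valued expectiles and proposed them as a capital allocation tool. They established homogeneity, translation equivariance and law invariance, among other properties. In [13] they showed that, under multivariate regular variation, the limit points of the normalized $L^1$-expectile solve a nonlinear system, which they solved under asymptotic independence and under comonotonicity. For general dependence, Beck, Di Bernardino and Mailhot [4] estimated these *multivariate extreme expectiles* (MEEs) by numerical optimization. Di Bernardino, Laloë and Pakzad [8] added a functional covariate and rates of convergence.

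This line of work is motivated by the coherence of univariate expectiles. To our knowledge, it has not asked the corresponding question about MEEs: *which capital requirements computed from the vector are subadditive?* Subadditivity is known for some set-valued constructions, such as halfspace expectiles [7] and geometric extremile regions [14]. Those results reduce to one-dimensional projections, and no such reduction is available here. The closest asymptotic result concerns the Value-at-Risk, which passes from subadditive to superadditive when the mean becomes infinite, at $\gamma=1$. See [3, 9, 10], and [6] for heterogeneous tails.

We answer the question for all dimensions and all dependence structures. The total of the components is the only candidate, and it is asymptotically subadditive exactly when $\gamma\le1/2$. For $1/2<\gamma<1$, a range allowed in [8, 13], the $L^1$-expectile therefore penalizes some mergers that even the Value-at-Risk rewards. The main tool is a variational formula for the total, which avoids solving the nonlinear system. It also applies to the $L^p$- and $\Sigma$-expectiles mentioned at the end of [8].

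Section 2 fixes the model, and Section 3 gives the variational formula. The results are stated and discussed in Section 4. Section 5 contains the main arguments and Section 6 the remaining proofs. The facts on regular variation that we use are collected in Appendix A.

## 2. Notation and preliminaries

Let $d\ge2$, let $X$ be a random vector in $\mathbb R_+^d$, and let $Y$ be a covariate with values in a Polish space. We fix a value $y$ and write $\mathbb P_y$ and $\mathbb E_y$ for probability and expectation given $Y=y$. A constant $Y$ gives the unconditional case. The conditional tail index is $\gamma=\gamma_y\in(0,1)$, and $\theta=1/\gamma$.

Inequalities and positive parts of vectors are taken componentwise, and $|x|=\sum_k|x_k|$. We write $\mathbf 1=(1,\dots,1)$, $\mathbf 1_B$ for the indicator vector of a set $B$ of coordinates, and $\mathbf 1_k=\mathbf 1_{\{k\}}$. For a random variable $V\ge0$, put $\|V\|_p=(\mathbb EV^p)^{1/p}$.

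**Definition 2.1 (Tail model).** The vector $X$ is *regular* if there are numbers $b_\alpha\to\infty$ as $\alpha\to1$, and a random vector $W\ge0$ with $\mathbb E|W|^\theta<\infty$, such that:

- $(\mathcal H1)$ for every bounded continuous $g$ vanishing near $0$,
$$\frac{\alpha}{1-\alpha}\,\mathbb E_y\,g(X/b_\alpha)\xrightarrow[\alpha\to1]{}\int g\,d\nu:=\theta(\theta-1)\,\mathbb E\int_0^\infty g(W/s)\,s^{\theta-1}\,ds;$$
- $(\mathcal H2)$ $\|W_k\|_\theta>0$ for every $k$.

We call $W$ a *generator* of $X$. We denote by $\mathcal W$ the class of all $W\ge0$ that have a finite moment of order $\theta$ and satisfy $(\mathcal H2)$.

Condition $(\mathcal H1)$ is multivariate regular variation in a convenient normalization. Condition $(\mathcal H2)$ is tail equivalence, with tail ratios $c_k=\mathbb EW_k^\theta/\mathbb EW_1^\theta$. Several portfolios are *jointly regular* if their concatenation is regular. Their sum is then generated by the sum of their generators. Every finite family in $\mathcal W$ generates some jointly regular portfolios (Appendix A).

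A norm $N$ is *strictly monotone* if $N(v)<N(w)$ whenever $0\le v\le w$ and $v\neq w$. Examples are the $L^p$-norms with $p<\infty$, and $N(w)^2=\sum_{j,k}\Sigma_{jk}|w_j||w_k|$ for a positive semidefinite $\Sigma$ with nonnegative entries and positive diagonal. For such a norm, set
$$Q(z)=N(z_+)^2\quad(z\in\mathbb R^d),\qquad \mathbb S_+=\{u\ge0:\ N(u)=1\}.$$
The map $z\mapsto N(z_+)$ is sublinear, nondecreasing and Lipschitz. Hence $Q$ is convex and nondecreasing.

## 3. Functional MEEs and limiting optimum problem

**Definition 3.1 (Multivariate expectile [8, 12]).** The expectile $\mathbf e^N_\alpha(X)$ is any minimizer over $x\in\mathbb R_+^d$ of
$$\mathbb E_y\big[\alpha\{Q(X-x)-Q(X)\}+(1-\alpha)\,Q(x-X)\big].$$
For $N=|\cdot|$ we write $\mathbf e_\alpha(X)=(\mathbf e^k_\alpha(X))_{1\le k\le d}$ and call $T_\alpha(X)=\sum_k\mathbf e_\alpha^k(X)$ the *total*. Univariate expectiles are denoted by $e_\alpha$.

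Subtracting $Q(X)$ makes the criterion finite for integrable $X$ and leaves the first order conditions of [8, 13] unchanged. The criterion is convex and coercive. Nothing is lost by requiring $x\ge0$, since replacing $x$ by $x_+$ can only lower it. All our statements hold for every choice of minimizer.

After rescaling, the criterion will converge to
$$M(x)=\int\{Q(z-x)-Q(z-\mathbf 1)\}\,\nu(dz)+Q(x),\qquad x\in\mathbb R^d_+.$$
This is a convex function with values in $(-\infty,\infty]$, finite on $(0,\infty)^d$. For the $L^1$-norm, its stationarity equations are
$$I_k(x):=\theta(\theta-1)\,\mathbb E\int_0^{W_k/x_k}|(W-sx)_+|\,s^{\theta-2}\,ds=|x|,\qquad 1\le k\le d.\tag{1}$$
This is the system of [8, 13], whose unknowns $(\eta,\beta_2,\dots,\beta_d)$ are given by $x=\{(\theta-1)\eta\}^\gamma\|W_1\|_\theta\,(1,\beta_2,\dots,\beta_d)$.

We now separate the size of $x$ from its direction. For $\theta\ne2$ and $u,w\in\mathbb R_+^d$, put $\kappa=\theta(\theta-1)|\theta-2|/2$, $h(s)=N((w-su)_+)$, and
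$$\phi(u,w)=\begin{cases}\displaystyle\kappa\int_0^\infty h(s)^2\,s^{\theta-3}\,ds,&\theta>2,\\[2mm] \displaystyle\kappa\int_0^\infty \{h(0)^2-h(s)^2\}\,s^{\theta-3}\,ds,&\theta<2.\end{cases}$$
Define
$$\tau(W)^\theta=\begin{cases}\inf_{u\in\mathbb S_+}\mathbb E\,\phi(u,W),&\theta>2,\\ \mathbb E\,N(W)^2,&\theta=2,\\ \sup_{u\in\mathbb S_+}\mathbb E\,\phi(u,W),&\theta<2.\end{cases}\tag{2}$$

**Lemma 3.2.** *Let $\theta\neq2$.*

*(a) For $\lambda,\mu>0$, $\phi(\lambda u,\mu w)=\lambda^{2-\theta}\mu^\theta\phi(u,w)$. If $h(s)=(v-as)_+$ with $v>0$, the expression defining $\phi$ equals $a^{2-\theta}v^\theta$.*

*(b) Let $u\in\mathbb S_+$. Then $\phi(u,w)\ge N(w)^\theta$ if $\theta>2$, and $\phi(u,w)\le N(w)^\theta$ if $\theta<2$. Equality holds if and only if $w=N(w)u$.*

*(c) If $\theta<2$, then $\phi$ is continuous, and $\tau(W+\varepsilon\mathbf 1)\to\tau(W)$ as $\varepsilon\downarrow0$ for every bounded $W\ge0$.*

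**Proposition 3.3 (Variational formula).** *Let $X$ be regular with generator $W$.*

*(i) As $\alpha\to1$, $\mathbf e^N_\alpha(X)/b_\alpha$ stays bounded, and its limit points minimize $M$.*

*(ii) Every minimizer $x$ of $M$ has $N(x)=\tau(W)\in(0,\infty)$. If $\theta\neq2$, then $x/N(x)$ attains the extremum in (2). In particular, $N(\mathbf e_\alpha^N(X))\sim b_\alpha\tau(W)$.*

*(iii) For the $L^1$-norm, $M$ has a single minimizer $\mathbf x(W)$, and it is the only solution of (1) in $(0,\infty)^d$.*

Both results are proved in Section 6.1. The proof also covers $d=1$, where it gives the classical equivalence $e_\alpha(X)\sim b_\alpha\|W\|_\theta$ of [5]. By (1), the map $\mathbf x$ is positively homogeneous, and $\mathbf x(w)=w$ for a deterministic $w\in(0,\infty)^d$.

## 4. Coherence of functional MEEs

Unless another norm is mentioned, $N$ is the $L^1$-norm.

### 4.1. Required properties

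**Definition 4.1.** A family $\rho_\alpha$ of positive functionals is *asymptotically subadditive* at index $\gamma$ if
$$\limsup_{\alpha\to1}\frac{\rho_\alpha(X+X')}{\rho_\alpha(X)+\rho_\alpha(X')}\le1$$
for all jointly regular $X,X'$ with that index. It is *asymptotically monotone* if $\limsup\rho_\alpha(X)/\rho_\alpha(X')\le1$ for all such pairs with $X\le X'$.

The total is already homogeneous, and it increases by $|a|$ when a constant vector $a\ge0$ is added to $X$ [12]. The two properties above are therefore the remaining axioms of coherence.

### 4.2. Main result

**Theorem 4.2 (Coherent functions of the MEE).** *Let $f:(0,\infty)^d\to(0,\infty)$ be continuous and positively homogeneous of degree one. Then $f(\mathbf e_\alpha(\cdot))$ is asymptotically subadditive at index $\gamma$ if and only if*
$$\gamma\le\tfrac12\qquad\text{and}\qquad f(x)=c\,(x_1+\dots+x_d)\ \text{ for some }c>0.$$
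*In that case it is also asymptotically monotone.*

Thus subadditivity fails at every $\gamma$ for a single component, for the largest component, and for every unequally weighted sum. The same threshold decides whether the total covers the aggregate loss $S=X_1+\dots+X_d$.

**Theorem 4.3 (Total and aggregate loss).** *For regular $X$, the limit $r=\lim_{\alpha\to1}T_\alpha(X)/e_\alpha(S)$ exists, and*
$$1\le r\le d^{1-2\gamma}\quad(\gamma<\tfrac12),\qquad r=1\quad(\gamma=\tfrac12),\qquad d^{1-2\gamma}\le r\le1\quad(\gamma>\tfrac12).$$
*For $\gamma\ne1/2$, one has $r=1$ if and only if $W$ lies almost surely on a fixed ray, that is, $X$ is asymptotically comonotone. The value $d^{1-2\gamma}$ is attained by asymptotically independent lines with equal tails. Moreover,*
$$\mathbb P_y(S>T_\alpha(X))\sim(\theta-1)\,r^{-\theta}(1-\alpha).$$

**Remark 4.4 (About the critical index).** At $\gamma=1/2$, the total is equivalent to both the expectile and the Value-at-Risk of $S$. In the notation of [8], the solution of the nonlinear system then satisfies, for every dependence structure,
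$$\eta\,(1+\beta_2+\dots+\beta_d)^2=\lim_{v\to\infty}\frac{\mathbb P_y(S>v)}{\mathbb P_y(X_1>v)}.$$
As a check, consider the multivariate Lomax model, whose generator has independent standard exponential coordinates. At $x=c\mathbf 1$, system (1) reads $(d+1)/c=dc$. Hence $|x|^2=d(d+1)$, which is indeed $\mathbb E|W|^2$.

The proof of Theorem 4.2 has two steps. First, for $\gamma<1/2$, formula (2) is a partial minimum of a jointly convex function, which yields subadditivity. Second, near comonotonicity, a perturbation of probability $\varepsilon$ moves the MEE by an amount of order $\sqrt\varepsilon$. This is compatible with Jensen's inequality only if $f$ depends on the total alone. These steps are recorded in the next proposition, which is proved in Section 5 together with Theorem 4.3.

**Proposition 4.5.** *(i) If $\gamma\le1/2$, then $\tau$ is nondecreasing and subadditive on $\mathcal W$, for every strictly monotone norm.*

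*(ii) Let $\gamma\in(0,1)$ and let $f$ be as in Theorem 4.2. If $W\mapsto f(\mathbf x(W))$ is subadditive on $\mathcal W$, then $f=c\,|\cdot|$ for some $c>0$.*

*Proof of Theorem 4.2.* By Proposition 3.3, $f(\mathbf e_\alpha(X))\sim b_\alpha f(\mathbf x(W))$. Asymptotic subadditivity is therefore equivalent to subadditivity of $f\circ\mathbf x$ on $\mathcal W$. Proposition 4.5(i) gives sufficiency and monotonicity, and Proposition 4.5(ii) gives the form of $f$.

It remains to exclude $\gamma>1/2$. Let $U$ be uniform on $\{1,\dots,d\}$, and put $W^{(i)}=\mathbf 1_{U+i}$ for $1\le i\le d$, with indices taken modulo $d$. By Theorem 4.3, $\tau(W^{(i)})=d^{1-2\gamma}$. These generators add up to $\mathbf 1$, so
$$\frac{\tau(W^{(1)}+\dots+W^{(d)})}{\tau(W^{(1)})+\dots+\tau(W^{(d)})}=\frac{d}{d\cdot d^{1-2\gamma}}=d^{2\gamma-1}.\tag{3}$$
This exceeds $1$ when $\gamma>1/2$. ∎

For instance, let $X_1,X_2$ be independent and identically Pareto distributed with $\gamma=3/4$. Merging the portfolios $(X_1,X_2)$ and $(X_2,X_1)$ multiplies the capital required by $\sqrt2$ in the limit.

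### 4.3. Sharp constants and other norms

Let $C_{n,d}(\gamma)$ be the supremum of
$$\lim_{\alpha\to1}\frac{T_\alpha(X^{(1)}+\dots+X^{(n)})}{T_\alpha(X^{(1)})+\dots+T_\alpha(X^{(n)})}$$
over $n$ jointly regular portfolios with $d$ lines. It equals $1$ for $\gamma\le1/2$.

**Theorem 4.6 (Cost of merging).** *Let $\gamma>1/2$. If $n\ge d$, then $C_{n,d}(\gamma)=d^{2\gamma-1}$. If $2\le n\le d$, then*
$$\tfrac18\,\big(d^{\gamma}n^{1-\gamma}\big)^{2\gamma-1}\le C_{n,d}(\gamma)\le\sqrt2\,\big(d^{\gamma}n^{1-\gamma}\big)^{2\gamma-1}.$$

In particular, the cost of merging just two portfolios is unbounded in the dimension.

We next compare the amount allocated to one line with its stand-alone expectile. Let $K_d(\gamma)$ be the supremum of $\lim_{\alpha\to1}\mathbf e^k_\alpha(X)/e_\alpha(X_k)$ over all regular $X$ and all $k$.

**Theorem 4.7 (Overcharge of a line).** *One has $K_d(\gamma)\le\overline K_d(\gamma)$, where*
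$$\overline K_d(\gamma)=\begin{cases}4^\gamma\Big(\dfrac{1-2\gamma}{1-\gamma}\Big)^{1-2\gamma},&\gamma<1/2,\\[2mm] \big(d^{2\gamma-1}/\gamma\big)^{\gamma/(1-\gamma)},&\gamma\ge1/2.\end{cases}$$
*For every $\gamma\in(0,1)$, $K_d(\gamma)/\overline K_d(\gamma)\to1$ as $d\to\infty$.*

The best dimension-free factor is thus $2^{1/3}$ at $\gamma=1/3$ and $2$ at $\gamma=1/2$. No such factor exists for $\gamma>1/2$.

**Theorem 4.8 (General norms).** *Let $N$ be strictly monotone.*

*(i) For regular $X$, the limit of $N(\mathbf e^N_\alpha(X))/e_\alpha(N(X))$ is at least $1$ if $\gamma<1/2$, equal to $1$ if $\gamma=1/2$, and at most $1$ if $\gamma>1/2$.*

*(ii) The family $N(\mathbf e^N_\alpha(\cdot))$ is asymptotically subadditive if and only if $\gamma\le1/2$, or $N(w)^2=\sum_ka_kw_k^2$ on $\mathbb R^d_+$ for some $a_k>0$.*

In the latter case, $\mathbf e_\alpha^N(X)$ is the vector of marginal expectiles. The threshold $1/2$ therefore applies to every $L^p$-expectile with $p\notin\{2,\infty\}$, and to every $\Sigma$-expectile whose matrix is as in Section 2 and is not diagonal. Theorems 4.6 to 4.8 are proved in Section 6.2.

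### 4.4. Hypothesis discussion

- We use no second order condition and no smoothness of the copula. The restriction $\gamma<1$ ensures a finite mean.
- The results hold separately for each $y$. One conditional model may thus be asymptotically coherent on $\{y:\gamma_y\le1/2\}$ and fail to be so elsewhere.
- Strict monotonicity cannot be dropped from Theorem 4.8(ii). Formula (2) remains valid for the maximum norm. There, $u=\mathbf 1$ gives $h(s)=(N(w)-s)_+$, so $\tau(W)=\|N(W)\|_\theta$ is subadditive for every $\gamma$.
- Our counterexamples violate subadditivity at all levels close enough to $1$. The positive statements are asymptotic, and we make no claim of subadditivity at a fixed level.

## 5. Proofs of Theorem 4.3 and Proposition 4.5

*Proof of Theorem 4.3.* The sum $S$ has generator $|W|$, so $r=\tau(W)/\||W|\|_\theta$ by Proposition 3.3. The exceedance probability follows from $\nu(|z|>v)=(\theta-1)v^{-\theta}\,\mathbb E|W|^\theta$. For $\theta=2$, formula (2) gives $r=1$.

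Let $\theta\ne2$. Lemma 3.2(b) gives the comparison of $r$ with $1$. Since the extremum in (2) is attained, it also shows that $r=1$ exactly when $W=|W|u$ almost surely for some fixed $u$.

For the other bound, take $u=\mathbf 1/d$. If $h(s)>0$, at least one coordinate of $w$ has been reduced by the full amount $s/d$. Hence $h(s)\le(|w|-s/d)_+$. By Lemma 3.2(a), $\phi(u,w)\le d^{\theta-2}|w|^\theta$ if $\theta>2$, and the reverse inequality holds if $\theta<2$. This compares $r$ with $d^{1-2\gamma}$.

Finally, asymptotically independent lines with equal tails have generator $\mathbf 1_U$ with $U$ uniform. Then $\mathbb E\phi(u,\mathbf 1_U)=d^{-1}\sum_ku_k^{2-\theta}$. By Jensen's inequality, the extremum in (2) is $d^{\theta-2}$. ∎

*Proof of Proposition 4.5(i).* The case $\theta=2$ is Minkowski's inequality. For $\theta>2$ we use the partial minimization argument familiar from multivariate shortfall risk [1].

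The function $\phi(u,w)=\kappa\int_0^\infty Q(w-su)s^{\theta-3}ds$ is jointly convex, nonincreasing in $u$ and nondecreasing in $w$. In particular, $\tau$ is nondecreasing. Let $\tau(W)=\tau(W')=1$, with optimal directions $u$ and $u'$, and let $p\in(0,1)$. The vector $u_p=pu+(1-p)u'$ satisfies $0<N(u_p)\le1$. With $W_p=pW+(1-p)W'$, we get
$$\tau(W_p)^\theta\le\mathbb E\,\phi\big(u_p/N(u_p),W_p\big)\le\mathbb E\,\phi(u_p,W_p)\le1.$$
Since $\tau$ is positive and positively homogeneous, it is subadditive. ∎

The next proof uses the increasing bijection of $[0,1]$ given by
$$\chi(t)=\theta(\theta-1)\int_0^t(1-s)s^{\theta-2}\,ds=\theta t^{\theta-1}-(\theta-1)t^\theta.$$
Note that $1-\chi(t)=O((1-t)^2)$ as $t\uparrow1$.

*Proof of Proposition 4.5(ii).* Deterministic generators show that $f$ is subadditive, and hence convex.

Suppose that $W\in\mathcal W$ takes two values with rational probabilities. Write $W=w(U)$ with $U$ uniform on $\mathbb Z/n\mathbb Z$. The $n$ shifts $w(U+i)$ have the law of $W$ and add up to $n\,\mathbb EW$. Subadditivity gives
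$$f(\mathbb EW)\le f(\mathbf x(W)).\tag{4}$$

Fix $x\in(0,\infty)^d$ with $|x|=1$, fix an index $k$, and put $a=x_k\in(0,1)$. For $t,\varepsilon\in(0,1)$, let
$$W=\begin{cases}x-(1-t)a\mathbf 1_k&\text{with probability }1-\varepsilon,\\ a\mathbf 1_k&\text{with probability }\varepsilon.\end{cases}$$
In the first state, $|(W-sx)_+|=a(t-s)_++(1-a)(1-s)_+$. In the second, $|(W-sx)_+|=a(1-s)_+$. Therefore
$$I_k(x)=(1-\varepsilon)\{at^\theta+(1-a)\chi(t)\}+\varepsilon a,\qquad I_j(x)=(1-\varepsilon)(at^\theta+1-a)\quad(j\ne k).$$
These numbers coincide when $\varepsilon=\varepsilon(t)$ is defined by
$$\frac{\varepsilon}{1-\varepsilon}=\frac{1-a}{a}\,\{1-\chi(t)\}.$$
Call their common value $\lambda^\theta$. A change of variable gives $I_j(\lambda x)=\lambda^{1-\theta}I_j(x)=\lambda$ for every $j$. Thus $\lambda x$ solves (1), and $\mathbf x(W)=\lambda x$.

Since $\varepsilon(t)=O((1-t)^2)$, we have
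$$\lambda=1-a(1-t)+O((1-t)^2),\qquad \mathbb EW=x-a(1-t)\mathbf 1_k+O((1-t)^2).$$
Let $g$ be a subgradient of $f$ at $x$. By homogeneity, $\langle g,x\rangle=f(x)$, and $f(w)\ge\langle g,w\rangle$ for all $w\in(0,\infty)^d$.

The function $\varepsilon(t)$ is continuous and positive, and it tends to $0$. We may therefore let $t\uparrow1$ along values at which it is rational. For these values, (4) gives $\langle g,\mathbb EW\rangle\le\lambda f(x)$. Comparing the terms of order $1-t$ yields $g_k\ge f(x)$.

This holds for every $k$, so $f(w)\ge f(x)$ whenever $|w|=1$. Exchanging the roles of $x$ and $w$ shows that $f$ is constant on the simplex. ∎

## 6. Auxiliary proofs and results

### 6.1. Proofs of the results of Section 3

*Proof of Lemma 3.2.* Part (a) follows from a change of variable and the elementary integrals
$$\int_0^1(1-s)^2s^{\theta-3}\,ds=\frac1\kappa\quad(\theta>2),\qquad\int_0^\infty\{1-(1-s)_+^2\}s^{\theta-3}\,ds=\frac1\kappa\quad(1<\theta<2).$$

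For (b), the inequality $w\le(w-su)_++su$ gives $h(s)\ge(N(w)-s)_+$, with equality at $s=0$. Both bounds then follow from (a). By continuity, equality forces $h(s)=(N(w)-s)_+$ for all $s$. At $s=N(w)$ this gives $w\le N(w)u$, and so $w=N(w)u$ by strict monotonicity. The converse is immediate.

For (c), the integrand is at most $\min\{N(w)^2,\,2sN(u)N(w)\}\,s^{\theta-3}$, so $\phi$ is continuous by dominated convergence. The claim about $\tau$ follows from uniform continuity on compact sets. ∎

*Proof of Proposition 3.3.* (i) We follow the usual epi-convergence argument for convex criteria [17, Chapter 7]. The vector $x_\alpha=\mathbf e_\alpha^N(X)/b_\alpha$ minimizes the convex function
$$M_\alpha(x)=A_\alpha(x)+\mathbb E_yQ(x-X/b_\alpha),\qquad A_\alpha(x)=\frac\alpha{1-\alpha}\,\mathbb E_y\big[Q(X/b_\alpha-x)-Q(X/b_\alpha-\mathbf 1)\big].$$
For $x\in(0,\infty)^d$, the function $z\mapsto Q(z-x)-Q(z-\mathbf 1)$ is continuous, vanishes near $0$, and grows at most linearly. By Appendix A, $A_\alpha(x)\to A(x):=M(x)-Q(x)$.

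Let $v_\alpha\to x\in\mathbb R_+^d$ along some sequence of levels. Then $\mathbb E_yQ(v_\alpha-X/b_\alpha)\to Q(x)$ by bounded convergence. Since $A_\alpha$ is nonincreasing, $\liminf A_\alpha(v_\alpha)\ge A(x+\varepsilon\mathbf 1)$ for every $\varepsilon>0$. The right side increases to $A(x)$ as $\varepsilon\downarrow0$, by monotone convergence. Hence
$$\liminf M_\alpha(v_\alpha)\ge M(x),\qquad\text{and}\qquad M_\alpha\to M\ \text{ on }(0,\infty)^d.\tag{5}$$

The convex function $A$ has an affine minorant, so $M$ is coercive. Choose $L>d$ such that $M>M(\mathbf 1)$ on $\{|x|=L\}$. Suppose that $|x_\alpha|>L$ along a sequence. By convexity, the segment from $\mathbf 1$ to $x_\alpha$ contains a point $v_\alpha$ with $|v_\alpha|=L$ and $M_\alpha(v_\alpha)\le M_\alpha(\mathbf 1)$. A convergent subsequence of these points contradicts (5). Thus $x_\alpha$ stays bounded.

By (5), any limit point $x$ satisfies $M(x)\le M(x'+\varepsilon\mathbf 1)$ for all $x'\ge0$ and $\varepsilon>0$. Letting $\varepsilon\downarrow0$ proves (i).

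(ii) Let $\theta\ne2$ and $J(x)=\mathbb E\phi(x,W)$. Then $0<J(\mathbf 1)<\infty$, and the definition of $\nu$ gives
$$M(x)=\frac2{\theta-2}\{J(x)-J(\mathbf 1)\}+Q(x).$$
On the ray $x=\lambda u$ with $u\in\mathbb S_+$, this is a constant plus
$$\frac{2}{\theta-2}\,\lambda^{2-\theta}J(u)+\lambda^2.$$
When $J(u)<\infty$, the last expression is minimal only at $\lambda=J(u)^\gamma$, where it equals $\frac{\theta}{\theta-2}J(u)^{2\gamma}$. The optimal direction therefore minimizes $J$ if $\theta>2$ and maximizes it if $\theta<2$. This gives $N(x)=\tau(W)$. That value is positive and finite by Lemma 3.2(b) and the bounds on $J(\mathbf 1)$.

Let $\theta=2$, and let $x$ be a minimizer. Since $M(x)<\infty$, the nonincreasing function $s\mapsto Q(W-sx)$ tends to $0$ at infinity almost surely. Frullani's integral gives
$$\begin{aligned}M(\lambda x)-M(x)&=2\,\mathbb E\int_0^\infty\{Q(W-\lambda sx)-Q(W-sx)\}\frac{ds}s+(\lambda^2-1)Q(x)\\&=-2\,\mathbb EQ(W)\log\lambda+(\lambda^2-1)Q(x).\end{aligned}$$
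Minimality at $\lambda=1$ yields $Q(x)=\mathbb EQ(W)$.

(iii) Put $G_x(z)=|(z-x)_+|$. For $x\in(0,\infty)^d$ we have $I_k(x)=\int_{z_k>x_k}G_x\,d\nu$ and $\nu(z_k=x_k)=0$. Dominated convergence gives $\partial_kM(x)=2|x|-2I_k(x)$.

If $x_k=0$ and $M(x)<\infty$, monotone convergence bounds the right derivative in $x_k$ by $2|x|-2\int z_k\,d\nu$. This equals $-\infty$ by $(\mathcal H2)$. The minimizers of $M$ are therefore exactly the positive solutions of (1).

Let $x$ and $x'$ be two minimizers. Since $G_x(z)$ is convex in $x$,
$$M\Big(\frac{x+x'}2\Big)\le\frac{M(x)+M(x')}2-\frac14\int(G_x-G_{x'})^2\,d\nu-\frac14(|x|-|x'|)^2.$$
Hence $G_x=G_{x'}$ $\nu$-almost everywhere, and $|x|=|x'|$. If $x_k<x_k'$, subtracting the two equations (1) gives $\int_{x_k<z_k\le x_k'}G_x\,d\nu=0$. This is impossible, because $G_x>0$ on that set, which has positive measure. By symmetry, $x=x'$. ∎

### 6.2. Proofs of the results of Section 4.3

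*Proof of Theorem 4.6.* Let $W=\sum_{i=1}^nW^{(i)}$ and $\sigma=\sum_i\tau(W^{(i)})$. Theorem 4.3 and Minkowski's inequality give
$$\tau(W)\le\||W|\|_\theta\le\sum_i\||W^{(i)}|\|_\theta\le d^{2\gamma-1}\sigma.\tag{6}$$
By (3), this bound is attained for $n=d$. For $n>d$, split one of the summands in (3) into equal parts.

*Upper bound for $n\le d$.* Fix $u\in\mathbb S_+$, and put $D_p(w)=\sum_ku_k^{1-p}w_k^p$ for $0<p<1$. The function $D_{\theta/2}$ is subadditive. By Lemma 6.1 below,
$$\|D_{\theta/2}(W)\|_2\le\sum_i\|D_{\theta/2}(W^{(i)})\|_2\le\sum_i\tau(W^{(i)})^{\theta/2}\le n^{1-\theta/2}\sigma^{\theta/2}.$$
Since $\theta-1<\theta/2$, Jensen's inequality gives $D_{\theta-1}\le D_{\theta/2}^{2(1-\gamma)}$. Using Lemma 6.1 again, then Hölder's inequality and (6), we obtain
$$\mathbb E\phi(u,W)\le\theta\,\||W|\|_\theta\,\|D_{\theta/2}(W)\|_2^{2(1-\gamma)}\le\theta\,d^{2\gamma-1}n^{(2-\theta)(1-\gamma)}\sigma^\theta.$$
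Take the supremum over $u$, raise to the power $\gamma$, and use $\theta^{1/\theta}\le\sqrt2$.

*Lower bound for $n\le d$.* By Lemma 3.2(c), we may use bounded generators that violate $(\mathcal H2)$. We first need an estimate. Suppose that $|V|=v$ is constant and that $V$ is supported by a block $B$ drawn uniformly from $m$ disjoint blocks of coordinates. Then $h(s)\ge(v-s\sum_{k\in B}u_k)_+$. Lemma 3.2(a) and Jensen's inequality give
$$\tau(V)\le v\,m^{1-2\gamma}.\tag{7}$$

Now let $m=n-1\ge n/2$, $\ell=m\lfloor d/m\rfloor\ge d/2$ and $\varepsilon=(m/\ell)^{2\gamma-1}$. Partition $\{1,\dots,\ell\}$ into equal blocks $B_j$, $j\in\mathbb Z/m\mathbb Z$. Let $U$ and $U'$ be uniform on $\{1,\dots,\ell\}$ and $\mathbb Z/m\mathbb Z$ respectively, and put
$$W^{(0)}=\mathbf 1_U,\qquad W^{(i)}=\frac\varepsilon\ell\,\mathbf 1_{B_{U'+i}}\quad(1\le i\le m).$$
By (7), $\sigma\le\ell^{1-2\gamma}+\varepsilon m^{1-2\gamma}=2\ell^{1-2\gamma}$.

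The sum $W$ satisfies $|W|\ge1$ and $W\ge\varepsilon u$, where $u=\mathbf 1_{\{1,\dots,\ell\}}/\ell$. Lemma 6.1 gives $\tau(W)^\theta\ge\varepsilon^{\theta-1}/2$. Hence
$$\frac{\tau(W)}\sigma\ge\frac14\,\varepsilon^{1-\gamma}\ell^{2\gamma-1}=\frac14\big(\ell^\gamma m^{1-\gamma}\big)^{2\gamma-1}\ge\frac18\big(d^\gamma n^{1-\gamma}\big)^{2\gamma-1}.\qquad∎$$

*Proof of Theorem 4.7.* Scale $W$ so that $x=\mathbf x(W)$ has $|x|=1$. Put $V=W_k/x_k$ and $h(s)=|(W-sx)_+|$. The limit to be bounded is $1/\|V\|_\theta$, and (1) reads
$$1=\theta(\theta-1)\,\mathbb E\int_0^Vh(s)\,s^{\theta-2}\,ds.\tag{8}$$

Let $\theta\le2$. Using $h\le|W|$, Hölder's inequality and Theorem 4.3, we get
$$1\le\theta\,\mathbb E\big[|W|V^{\theta-1}\big]\le\theta\,d^{2\gamma-1}\|V\|_\theta^{\theta-1},$$
which is the stated bound.

Let $\theta>2$, and put $t_*=(\theta-2)/(\theta-1)=(1-2\gamma)/(1-\gamma)$. By Proposition 3.3(ii), $\mathbb E\phi(x,W)=1$. Applying Lemma 6.2 below and the Cauchy–Schwarz inequality to (8) gives
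$$1\le2t_*^{\theta/2-1}\,\mathbb E\big[V^{\theta/2}\phi(x,W)^{1/2}\big]\le2t_*^{\theta/2-1}\|V\|_\theta^{\theta/2}.$$
Thus $1/\|V\|_\theta\le4^\gamma t_*^{1-2\gamma}$.

For sharpness, we use a small line that is hit by every shock. Let $m=d-1$, $1\le\ell<m$, $a=\ell/m$ and $\delta>0$. Take
$$W=\mathbf 1_B/m+\delta\mathbf 1_d,$$
where $B$ is a uniformly chosen subset of $\{1,\dots,m\}$ of size $\ell$. We look for a solution of (1) of the form $x=\lambda(1/m,\dots,1/m,\delta/t)$ with $t\in(0,1)$. Then $|(W-sx)_+|=a(1-\lambda s)_++\delta(1-\lambda s/t)_+$, so
$$I_j(x)=\lambda^{1-\theta}a\,(a+\delta t^{\theta-1})\quad(j\le m),\qquad I_d(x)=\lambda^{1-\theta}\{a\chi(t)+\delta t^{\theta-1}\}.$$
System (1) therefore holds if
$$\chi(t)+\frac{1-a}a\,\delta t^{\theta-1}=a,\qquad\lambda^\theta=\frac{a(a+\delta t^{\theta-1})}{1+\delta/t}.$$
The first equation has exactly one root in $(0,1)$. As $\delta\downarrow0$, this root tends to $\chi^{-1}(a)$, and $\lambda\to a^{2\gamma}$. Since $x_d/\|W_d\|_\theta=\lambda/t$, it follows that
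$$K_d(\gamma)\ge a^{2\gamma}/\chi^{-1}(a).$$

If $\theta>2$, let $d\to\infty$ with $a\to\chi(t_*)=2t_*^{\theta-1}$. The right side tends to $4^\gamma t_*^{1-2\gamma}$.

If $\theta\le2$, take $a=1/m$. Then $\chi^{-1}(a)\sim(\theta m)^{-1/(\theta-1)}$, and the right side is equivalent to $(\theta m^{2\gamma-1})^{\gamma/(1-\gamma)}$. ∎

*Proof of Theorem 4.8.* The limit in (i) is $\tau(W)/\|N(W)\|_\theta$, so (i) follows from (2) and Lemma 3.2(b).

In (ii), the condition $\gamma\le1/2$ is sufficient by Proposition 4.5(i). For a weighted Euclidean norm the criterion separates, and $\tau(W)=N(\|W_1\|_\theta,\dots,\|W_d\|_\theta)$ is subadditive.

Conversely, let $\theta<2$ and suppose that $\tau$ is subadditive on $\mathcal W$. By Lemma 3.2(c), it is subadditive on all bounded $W\ge0$. Hence $\tau^\theta$ is convex there.

*Step 1: $\phi(u,\cdot)$ is convex for every $u\in\mathbb S_+$.* Let $W_{\varepsilon,w}$ equal $w$ on a fixed event of probability $\varepsilon$, and $u$ otherwise. The function
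$$w\longmapsto\frac{\tau(W_{\varepsilon,w})^\theta-(1-\varepsilon)}{\varepsilon}=\max_{u'\in\mathbb S_+}\Big\{\phi(u',w)-\frac{1-\varepsilon}{\varepsilon}\big(1-\phi(u',u)\big)\Big\}$$
is convex on $\mathbb R^d_+$. By Lemma 3.2, the penalty $1-\phi(u',u)$ is continuous and nonnegative, and it vanishes only at $u'=u$. Since $\mathbb S_+$ is compact, the maximum tends to $\phi(u,w)$ as $\varepsilon\downarrow0$. A pointwise limit of convex functions is convex.

*Step 2: $Q$ is additive across coordinates.* Write $w=(t,v)\in\mathbb R_+\times\mathbb R_+^{d-1}$, and put
$$H(t,v)=\phi(\mathbf 1_1,(t,v)),\qquad q(t,v)=Q(t,v)-Q(0,v).$$
By Step 1 and Lemma 3.2(a), $H$ is convex. Moreover $H(0,\cdot)=0$, so
$$H((1-\varepsilon)t,v)\le(1-\varepsilon)H(t,0)+\varepsilon H(0,v/\varepsilon)=(1-\varepsilon)H(t,0).$$
Letting $\varepsilon\downarrow0$ gives $H(t,v)\le H(t,0)$.

The function $q(\cdot,v)$ is nondecreasing and locally Lipschitz, and it vanishes at $0$. By Fubini's theorem,
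$$H(t,v)=\frac\kappa{2-\theta}\int_0^t\partial_1q(s,v)\,(t-s)^{\theta-2}\,ds.$$
A second application of Fubini's theorem gives Abel's inversion formula
$$\int_0^tH(s,v)\,(t-s)^{1-\theta}\,ds=\frac{\kappa\,\mathrm B(\theta-1,2-\theta)}{2-\theta}\,q(t,v),$$
where $\mathrm B$ is the beta function. The kernel is positive, so $q(t,\cdot)$ is convex and $q(t,v)\le q(t,0)$.

On the other hand, monotonicity of $Q$ gives $q(t,\varepsilon v)\ge q(t,0)-\varepsilon^2Q(0,v)$. By convexity, for $0<\varepsilon<1$,
$$q(t,v)-q(t,0)\ge\frac{q(t,\varepsilon v)-q(t,0)}\varepsilon\ge-\varepsilon\,Q(0,v).$$
Hence $q(t,v)=q(t,0)$, that is, $Q(t,v)=Q(t,0)+Q(0,v)$. The same argument applies to each coordinate, so $Q(w)=\sum_kQ(\mathbf 1_k)\,w_k^2$ on $\mathbb R_+^d$. ∎

### 6.3. Auxiliary lemmas

**Lemma 6.1.** *Let $1<\theta<2$, $N=|\cdot|$, $u\in\mathbb S_+$ and $D_p(w)=\sum_ku_k^{1-p}w_k^p$. Then, for all $w\ge0$,*
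$$\max\Big\{D_{\theta/2}(w)^2,\ \frac\theta2\,|w|\,D_{\theta-1}(w)\Big\}\le\phi(u,w)\le\theta\,|w|\,D_{\theta-1}(w).$$

*Proof.* By continuity we may assume that all $u_k>0$. Put $v_k=w_k/u_k$. Expanding the squares gives $\phi(u,w)=\sum_{j,k}u_ju_k\,\psi(v_j,v_k)$, where $\psi$ is symmetric and, for $a\le b$,
$$\psi(a,b)=\kappa\int_0^\infty\big\{a^2-(a-s)_+^2+(b-a)\min(a,s)\big\}s^{\theta-3}\,ds=\Big(1-\frac\theta2\Big)a^\theta+\frac\theta2\,a^{\theta-1}b.$$
The weighted arithmetic–geometric mean inequality gives $\psi(a,b)\ge(ab)^{\theta/2}$. Since $a^\theta\le ab^{\theta-1}\le a^{\theta-1}b$ and $1-\theta/2\le\theta/2$, we also have
$$\frac\theta4\big(a^{\theta-1}b+ab^{\theta-1}\big)\le\psi(a,b)\le\frac\theta2\big(a^{\theta-1}b+ab^{\theta-1}\big).$$
Sum these three inequalities with weights $u_ju_k$. ∎

**Lemma 6.2.** *Let $\theta>2$, $t_*=(\theta-2)/(\theta-1)$ and $v\ge0$. Every convex function $h:\mathbb R_+\to\mathbb R_+$ satisfies*
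$$\theta(\theta-1)\int_0^vh(s)\,s^{\theta-2}\,ds\le2\,t_*^{\theta/2-1}\,v^{\theta/2}\Big(\kappa\int_0^\infty h(s)^2s^{\theta-3}\,ds\Big)^{1/2}.$$

*Proof.* We use the sign change method of Karlin and Novikoff [11]. By scaling, we may take $v=1$. Let $g(s)=(\theta-2)t_*^{\theta-2}(1-t_*s)_+$. Let $g_0(s)=s$ for $s\le1$, and $g_0(s)=0$ otherwise. Direct integration gives
$$\int_0^\infty g\,s^{\theta-3}\,ds=\frac1{\theta-1},\qquad\int_0^\infty g\,s^{\theta-2}\,ds=\frac1\theta,\qquad\kappa\int_0^\infty g^2s^{\theta-3}\,ds=(\theta-2)^2t_*^{\theta-2}.$$
The first two identities show that the signed measure $(g-g_0)s^{\theta-3}ds$ annihilates affine functions.

Since $g(1)=t_*^{\theta-1}<1$, there is $s_0\in(0,1)$ such that $g-g_0$ is nonpositive on $[s_0,1]$ and nonnegative elsewhere. Let $L$ be the affine function that agrees with $h$ at $s_0$ and at $1$. By convexity, $h-L$ has the same sign pattern as $g-g_0$. Therefore
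$$\int_0^1h\,s^{\theta-2}\,ds\le\int_0^\infty h\,g\,s^{\theta-3}\,ds.$$
The claim follows from the Cauchy–Schwarz inequality and $\theta(\theta-1)=2\kappa/(\theta-2)$. ∎

## Conclusion

At extreme levels, the $L^1$-multivariate expectile yields exactly one coherent capital requirement, up to a constant factor, when $\gamma_y\le1/2$. It yields none when $\gamma_y>1/2$. In that range its total also falls below the expectile of the aggregate loss, unless the lines are asymptotically comonotone. The procedure of [8] already estimates $\gamma_y$, so it is natural to report the position of this index relative to $1/2$ together with the estimated MEE.

Two questions remain open. Under second order regular variation, one may ask for the speed of convergence in Theorem 4.3, especially at the critical index. One may also ask which monotone norms that are not strictly monotone remain subadditive for $\gamma>1/2$, as the maximum norm does.

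## Appendix A. Regular variation framework

By [16, Theorem 6.1], a vector $X\ge0$ is regularly varying with exponent $\theta$ if and only if there are a function $b(t)\to\infty$ and a random vector $W$ on the unit simplex such that
$$t\,\mathbb E_y\,g(X/b(t))\longrightarrow\mathbb E\int_0^\infty g(rW)\,\theta r^{-\theta-1}\,dr,\qquad t\to\infty,$$
for every bounded continuous $g$ vanishing near $0$. Setting $t=\alpha/\{(1-\alpha)(\theta-1)\}$ and $s=1/r$ gives $(\mathcal H1)$. We use three consequences.

**Linear growth.** The convergence in $(\mathcal H1)$ extends to continuous $g$ that vanish near $0$ and satisfy $|g(z)|\le C|z|$. Indeed, $|X|$ has a regularly varying tail with exponent $\theta>1$, and Karamata's theorem gives
$$\frac\alpha{1-\alpha}\,\mathbb E_y\big[|X|/b_\alpha\,;\ |X|>Lb_\alpha\big]\longrightarrow\theta L^{1-\theta}\,\mathbb E|W|^\theta.$$
The right side tends to $0$ as $L\to\infty$, so truncation applies.

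**Homogeneous images.** Let $\Psi$ be a continuous, positively homogeneous map between orthants. Applying $(\mathcal H1)$ to $g\circ\Psi$ shows that $\Psi(X)$ satisfies $(\mathcal H1)$ with generator $\Psi(W)$ and the same $b_\alpha$. This covers coordinates, norms and sums. Taking $\Psi(z,z')=(z-z')_+$ shows that $X\le X'$ implies $W\le W'$ for jointly regular portfolios.

**Realization.** Given $W\in\mathcal W$ in any dimension, let $X=RW$, where $R$ is independent of $W$ and $\mathbb P(R>r)=r^{-\theta}$ for $r\ge1$. With $b_\alpha^\theta=\alpha/\{(1-\alpha)(\theta-1)\}$, the left side of $(\mathcal H1)$ equals
$$\theta(\theta-1)\,\mathbb E\int_0^{b_\alpha}g(W/s)\,s^{\theta-1}\,ds.$$
This tends to $\int g\,d\nu$ by dominated convergence. Hence every $W\in\mathcal W$ generates a regular portfolio.
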